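# UNIFORM MODERATE DEVIATION OF QUANTILE ESTIMATORS FROM HETEROGENEOUS SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the uniform moderate deviation principle of Xu and Miao extends when the distribution may change between observations. Given the past, each observation is drawn from a mixture of distributions that share the $p$-th quantile $\xi$, satisfy $|F''|\le Mf(\xi)^2$ on the whole line, and have values $f(\xi)$ within a factor $K_n$. Errors are normalized by the average density at $\xi$. At the scale $b_n/\sqrt n$, the sample quantile keeps the rate $r^2/(2p(1-p))$ if and only if $K_n=o(\sqrt n/b_n)$. When $\xi$ is also a mode of these distributions, we find the exact minimax rate function for every sequence $K_n$. In that case some estimator keeps the original rate if and only if $K_n=o(n/(b_n^2+\log n))$.

2020 *Mathematics Subject Classification.* 62G30, 60F10, 62C20.

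*Key words and phrases.* sample quantile, heterogeneous sample, uniform moderate deviation, minimax lower bound.

## 1. Introduction

Let $X_1,\dots,X_n$ be real observations with empirical distribution function $F_n$ and order statistics $X_{(1)}\le\dots\le X_{(n)}$. Fix $p\in(0,1)$, and write $q=1-p$, $v=pq$ and $\hat\xi_{pn}=X_{(\lceil np\rceil)}$. Throughout, $b_n\to\infty$ and $b_n/\sqrt n\to0$.

For an i.i.d. sample from a fixed distribution $F$ with density $f$ and $p$-th quantile $\xi$, moderate deviations of $\hat\xi_{pn}$ were obtained in [10, 19] and sharpened in [8]. Lower bounds for arbitrary estimators of differentiable functionals are given in [7]. Xu and Miao [20] studied the uniform statement

$$\lim_{n\to\infty}\frac1{b_n^2}\log\sup_F P_F\Big(\frac{\sqrt n f(\xi)}{b_n}|\hat\xi_{pn}-\xi|\ge r\Big)=-\frac{r^2}{2v}\tag{1.1}$$

for families on which $|F''|/f(\xi)^2$ is bounded near $\xi$. This ratio is scale invariant, so the members of a family may have very different scales. In (1.1), however, a single member generates the whole sample. We ask what remains true when different members generate different observations.

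Fix $M>1/(2\min(p,q))$. For $a>0$ and $K\ge1$, let $\mathscr F(\xi,a,K)$ be the set of Lipschitz densities $f$, with distribution function $F$, such that

$$F(\xi)=p,\qquad a\le f(\xi)\le Ka,\qquad |f'|\le Mf(\xi)^2\ \text{ a.e. on }\mathbb R.$$

Let $\mathscr F^*(\xi,a,K)$ consist of the members that are nondecreasing on $(-\infty,\xi]$ and nonincreasing on $[\xi,\infty)$.

Given $K_n\ge1$, a law $P$ of the sample belongs to $\mathscr P_n$ if, for some nonrandom $\xi$ and $a$, the conditional density $f_i$ of each $X_i$ given $X_1,\dots,X_{i-1}$ is a mixture of members of $\mathscr F(\xi,a,K_n)$. Define $\mathscr P_n^*$ in the same way from $\mathscr F^*$. These classes include independent observations from different members, members chosen adaptively, and i.i.d. samples from a mixture. For an estimator $T$, put

$$h=\frac1n\sum_{i=1}^nf_i,\qquad H(x)=\int_{-\infty}^xh,\qquad L_n(T)=\frac{\sqrt n\,h(\xi)}{b_n}(T-\xi).$$

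We say that $T_n$ *keeps the rate at $r$* over a class of laws if

$$\lim_{n\to\infty}\frac1{b_n^2}\log\sup_PP(|L_n(T_n)|\ge r)=-\frac{r^2}{2v}.$$

Consistency of the median for independent heterogeneous observations was characterized in [13]. Estimation of a common centre under unknown, unequal scales has been studied in [2, 3, 5, 11, 12, 14]; see also [17] for an unknown noise shape. These works show that the median can be far from optimal, and they bound the error up to constant or logarithmic factors. A constant factor already changes the limit (1.1), so they do not settle our question. We know of no earlier exact minimax rate function in this setting.

Several ingredients below have precedents. Medians are combined with modal intervals in [2, 5, 14], shortest spacings appear in [16], and lower bounds by mixing scales appear in [2, 12]. Building estimators from pairwise tests is classical; see [6]. Our use of Hölder's inequality comes from Gallager [9].

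In Section 2, we show that sample quantiles and order statistics keep the rate exactly when $K_n=o(\sqrt n/b_n)$. If $M$ is large enough, no estimator keeps it at all $r$ over $\mathscr P_n$ beyond this range. Section 3 contains the main result, the exact minimax rate over $\mathscr P_n^*$. There the rate can be kept exactly when $K_n=o(n/(b_n^2+\log n))$. Section 4 treats two boundary cases and the normal family.

## 2. Uniform moderate deviation for sample quantiles and order statistics

**Theorem 2.1.** *Let $k_n=np+o(b_n\sqrt n)$.*

(1) *If $K_nb_n/\sqrt n\to0$, then $X_{(k_n)}$ keeps the rate at every $r>0$, over both $\mathscr P_n$ and $\mathscr P_n^*$.*

(2) *If $K_nb_n/\sqrt n\not\to0$, then for every $r>0$,*

$$\limsup_{n\to\infty}\frac1{b_n^2}\log\sup_{P\in\mathscr P_n^*}P(L_n(X_{(k_n)})\ge r)>-\frac{r^2}{2v}.$$

(3) *If $K_nb_n/\sqrt n\not\to0$ and $M>3/(2\min(p,q))$, then for some $r>0$,*

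$$\limsup_{n\to\infty}\frac1{b_n^2}\log\inf_T\sup_{P\in\mathscr P_n}P(|L_n(T)|\ge r)>-\frac{r^2}{2v}.$$

*Remark* 2.1. The same ranks serve both tails in (1). The rank $n(1-p)$ in [20, Theorem 3.1(1)] should read $np$, since $X_{(k)}\ge x$ means that at least $n-k+1$ observations are at least $x$.

We usually drop the subscript $n$ and write

$$t=\frac b{\sqrt n},\qquad \ell=b^2+\log n,\qquad Z=\frac{F_n(\xi)-p}{t},\qquad g(z)=(1-|z|)_+.$$

Note that $\ell/n=o(t)$. The bounds expressed by $o(\cdot)$ and $O(\cdot)$ are nonrandom and uniform in $P$. We also regard $F_n$ and $H$ as measures.

Under every $P\in\mathscr P_n$, the variable $nF_n(\xi)$ is binomial with parameters $n,p$. Hence, by [4, Theorem 3.7.1],

$$b^{-2}\log P(\pm Z\ge r_n)\to-r^2/(2v)\quad\text{whenever }r_n\to r>0.\tag{2.1}$$

We need two lemmas.

**Lemma 2.1.** *For $P\in\mathscr P_n$ and all $x$,*

$$|h(x)-h(\xi)|\le2MKh(\xi)|H(x)-p|,\qquad h(x)\ge a\big(1-2M|H(x)-p|\big).\tag{2.2}$$

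*Suppose that $K\le n$, and fix $R>0$. For large $n$ there is an event $G$, with $P(G)\ge1-e^{-Rb^2}$, on which*

$$|F_n(I)-H(I)|\le C\Big(\sqrt{H(I)\ell/n}+\ell/n\Big)\tag{2.3}$$

*for all intervals $I\subset[\xi-1/a,\xi+1/a]$. Here $C$ depends only on $R$ and $M$. On $G$, the relation $F_n(x)-F_n(\xi)=o(1)$ implies $x-\xi=o(1/a)$, and $F_n(x)-F_n(\xi)=O(t)$ implies*

$$H(x)-p=F_n(x)-F_n(\xi)+o(t).\tag{2.4}$$

*Proof.* For a member $f$, integrating $(f^2)'=2ff'$ gives $|f(x)^2-f(\xi)^2|\le2Mf(\xi)^2|F(x)-p|$. Therefore

$$|f(x)-f(\xi)|\le2Mf(\xi)|F(x)-p|.$$

The sign of $F(x)-p$ is the same for all members. Using $a\le f(\xi)\le Ka$ and averaging, we obtain (2.2) and $h\le(1+2M)Ka$.

For a fixed interval $I$ and real $\lambda$, successive conditioning gives

$$E\exp\{\lambda nF_n(I)-(e^\lambda-1)nH(I)\}\le1.$$

Apply this with $\lambda=\pm1/j$, $1\le j\le n$, to the closed intervals whose endpoints lie on the grid of mesh $1/(an^2)$ in $[\xi-1/a,\xi+1/a]$. Put $y=Rb^2+6\log n$. With probability at least $1-e^{-Rb^2}$, all these intervals satisfy

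$$n|F_n(I)-H(I)|\le\min_{1\le j\le n}\{nH(I)/j+jy\}\le2\sqrt{nH(I)y}+y.$$

Each grid cell has $H$-mass $O(1/n)$, so (2.3) follows.

Finally, suppose that $F_n(x)-F_n(\xi)=o(1)$, and let $x'$ be the point of $[\xi-1/a,\xi+1/a]$ nearest to $x$. By (2.3), $H(x')-p=o(1)$. By (2.2), $h\ge a/2$ between $\xi$ and $x'$. Thus $x'-\xi=o(1/a)$ and $x'=x$. Now (2.4) follows from (2.3). □

**Lemma 2.2.** *For every $\varepsilon>0$ there are $\delta>0$, a density $f^0$ supported in $[-2,2]$, and a bounded function $\varphi$ with the following properties. We have $f^0=1$ and $\varphi=0$ on $[-\delta,\delta]$, $\int\varphi^2f^0\le(1+\varepsilon)/v$, and*

$$f^x:=f^0(1+x\varphi)\in\mathscr F^*(x,1,1)\quad\text{for small }|x|.$$

*Proof.* Let $f^0$ equal $1$ on $[-\delta,\delta]$ and decrease linearly to zero at $-2p+\delta$ and $2q-\delta$. For small $\delta$, its slopes are less than $M$ in absolute value. Let $\varphi$ be continuous, zero on $[-\delta,\delta]$, linear on $[-2\delta,-\delta]$ and $[\delta,2\delta]$, and constant on each remaining half-line. Normalize it by

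$$\int_0^\infty\varphi f^0=1,\qquad\int_{-\infty}^0\varphi f^0=-1.$$

For small $|x|$, the density $f^x$ has $p$-th quantile $x$, and it retains the slope bound and the monotonicity of $f^0$. As $\delta\to0$, we have $\int\varphi^2f^0\to1/p+1/q=1/v$. □

*Proof of Theorem 2.1.* Suppose that $K\le n$, and fix $R>r^2/(2v)$. By (2.1) and (2.4), outside an event of probability at most $2e^{-Rb^2}$,

$$Z=O(1),\qquad H(X_{(k_n)})-p=-tZ+o(t).\tag{2.5}$$

(1) If $Kt\to0$, then (2.2) gives $h=(1+o(1))h(\xi)$ between $\xi$ and $X_{(k_n)}$. Thus $L_n(X_{(k_n)})=-Z+o(1)$, and (2.1) applies.

(2) Pass to a subsequence with $Kt\ge c>0$. Decreasing $K$ shrinks the classes, so we may take $K=c/t$. Let $F$ have the triangular density on $[-2p,2q]$ with peak $1$ at $0$. Take an i.i.d. sample from

$$H(y)=(1-1/K)F(y)+F(Ky)/K.$$

Then $h(0)\to2$ and $H(rt/h(0))-p=(r'+o(1))t$, where

$$r'=\frac r2+\frac{F(cr/2)-p}{c}<r.$$

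By (2.5) and (2.1), the limit along this subsequence for these laws is $-r'^2/(2v)$.

(3) Again take $K=c/t$. Fix $u\ge1$ and put $d=u/c$. The two triangles $Kg(MK(y\mp dt))$ are disjoint, and each has mass $1/M$. With $\delta$ from Lemma 2.2, fix two Lipschitz densities supported in $[-\delta,-\delta/2]$ and $[\delta/2,\delta]$.

Since $3/(2M)<\min(p,q)$, we can add nonnegative multiples of these densities to the sum of both triangles to obtain $\tilde f_\pm\in\mathscr F(\pm dt,1,K)$. Consider i.i.d. samples from

$$h_\pm=\frac{f^{\pm dt}+dt\,\tilde f_\pm}{1+dt}.$$

For large $n$,

$$h_\pm(\pm dt)\ge u,\qquad h_\pm\ge f^0/2,\qquad |h_+-h_-|\le Cdt\,f^0,$$

with $C$ independent of $u$. The Kullback–Leibler divergence between the two sample laws is therefore at most $2C^2d^2b^2$.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [15, Lemma 2.6]. Apply this to the sign of $T$, and put $r=ud$. Under one of the two laws,

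$$P(|L_n(T)|\ge r)\ge\tfrac14\exp(-2C^2r^2b^2/u^2).$$

Taking $u$ large proves (3). □

## 3. Uniform moderate deviation for arbitrary estimators

We now assume that the common quantile is a mode, and study

$$\mathcal R_n(r)=\inf_T\sup_{P\in\mathscr P_n^*}P(|L_n(T)|\ge r).$$

For $u\ge0$ and $0\le\gamma\le1$, put $\omega_u=1+ug$ and

$$\mathcal E(\gamma,u)=\int_{-1}^1\Big\{\omega_u(z)+\gamma-(1+\gamma)\omega_u(z)^{1/(1+\gamma)}\Big\}\,dz.$$

Define

$$A_n=\frac n{MK_nb_n^2},\qquad B_n=\frac{\log n}{2b_n^2},\qquad J_n(u)=\max_{0\le\gamma\le1}\{A_n\mathcal E(\gamma,u)-\gamma B_n\}.$$

**Theorem 3.1.** *For every sequence $K_n\ge1$ and every $r>0$,*

$$-\frac1{b_n^2}\log\mathcal R_n(r)=I_n(r)+o(1),\qquad I_n(r):=\inf_{u\ge0}\Big\{\frac{r^2}{2v(1+u)^2}+J_n(u)\Big\}.$$

*Remark* 3.1. A narrow peak of relative height $u$ at $\xi$ multiplies the normalization by $1+u$, while carrying too little mass to help the sample quantile. The term $J_n(u)$ is the cost of confusing this peak with a chance cluster elsewhere. It has the form of a random coding exponent for a Poisson channel; compare [9, 18]. The lower bound uses only i.i.d. samples from two-component mixtures, so adaptive choice of the distributions causes no further loss.

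The estimator in the proof of Theorem 3.1 is implicit and depends on $r$. When $K\ell/n\to0$, a simple estimator works for all $r$. Choose integers $m$ with $\ell=o(m)$ and $m=o(\min(n/K,nt))$, and put

$$\varepsilon_n=\sqrt{\ell/m}+mK/n.$$

Consider the blocks $[X_{(j)},X_{(j+m)}]$ with $|j-np|\le n\sqrt t$. Call a block *short* if its length is at most $1+\sqrt{\varepsilon_n}$ times the least block length. Let $\tilde\xi_n$ be the point nearest to $\hat\xi_{pn}$ in the convex hull of the short blocks.

**Theorem 3.2.** *If $K_n(b_n^2+\log n)/n\to0$, then for every $r>0$,*

$$\limsup_{n\to\infty}\frac1{b_n^2}\log\sup_{P\in\mathscr P_n^*}P(|L_n(\tilde\xi_n)|\ge r)\le-\frac{r^2}{2v}.$$

**Corollary 3.1.** *Over $\mathscr P_n^*$, the estimator $\tilde\xi_n$ keeps the rate at every $r>0$ if $K_n(b_n^2+\log n)/n\to0$. Otherwise no estimator keeps the rate at any $r>0$.*

We first collect some properties of $I_n$. Write

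$$\mathcal K(f,\tilde f)=\int\Big(f\log\frac f{\tilde f}-f+\tilde f\Big),\qquad D(u)=\mathcal K(\omega_u,1),$$

$$j(u,\beta)=\max_{0\le\gamma\le1}\{\mathcal E(\gamma,u)-\gamma\beta\},\qquad\alpha_n=\frac n{MK\ell}.$$

Thus $J_n(u)=A\,j(u,B/A)$ and $A=\alpha_n(1+2B)$.

**Lemma 3.1.** (1) *For $\beta\ge0$, the function $j$ is continuous, is convex and nondecreasing in $u$, and vanishes exactly when $D(u)\le\beta$. If $\gamma$ is a maximizer and $\rho=\omega_u^{1/(1+\gamma)}$, then*

$$j(u,\beta)=\mathcal K(\rho,\omega_u)+(\mathcal K(\rho,1)-\beta)_+.\tag{3.1}$$

(2) *Given $U,\varepsilon>0$, there is $c>0$ such that $J_n(u+\varepsilon)\ge J_n(u)+cA$ whenever $u\le U$ and $J_n(u)>0$.*

(3) *We have $I_n(r)\to r^2/(2v)$ if and only if $\alpha_n\to\infty$. Also, $I_n(r)\to0$ as $\alpha_n\to0$, uniformly in $B$.*

*Proof.* Pointwise minimization gives

$$\mathcal E(\gamma,u)=\min_\rho\{\mathcal K(\rho,\omega_u)+\gamma\mathcal K(\rho,1)\},$$

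with minimizer $\rho=\omega_u^{1/(1+\gamma)}$. Hence $\mathcal E$ is concave in $\gamma$, with derivative $\mathcal K(\rho,1)$, which equals $D(u)$ at $\gamma=0$. Also, $\mathcal E$ is nonnegative and convex in $u$, and it vanishes if $u=0$ or $\gamma=0$. These facts and the first-order conditions in $\gamma$ give (1).

The function $D$ is strictly increasing. On the compact set $\{0\le u\le U,\ 0\le\beta\le D(u)\}$ we thus have $j(u+\varepsilon,\beta)>0$. Convexity and $j(0,\beta)=0$ then give $j(u+\varepsilon,\beta)>j(u,\beta)$. Compactness proves (2).

Finally, $A\mathcal E(1,u)-B\le J_n(u)\le(AD(u)-B)_+$. Consequently,

$$J_n(u)\ge\alpha_n\mathcal E(1,u)\ \text{ if }2\alpha_n\mathcal E(1,u)\ge1,\qquad J_n(u)\le\alpha_nD(u)\ \text{ if }2\alpha_nD(u)\le1.$$

The first bound handles $\alpha_n\to\infty$. The second, with $u$ large, handles $\alpha_n\to0$. If $\alpha_n$ is bounded along a subsequence, the second bound with $u$ small and $D(u)\le u^2$ keeps $I_n(r)$ away from $r^2/(2v)$. □

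*Proof of Theorem 3.2.* Fix $R>r^2/(2v)$, and work on the event where (2.3) and (2.5) hold, with $k_n=\lceil np\rceil$. By Lemma 2.1, every block has $H$-mass $(1+O(\varepsilon_n))m/n$. Since $h\le h(\xi)$, every block has length at least $(1-O(\varepsilon_n))m/(nh(\xi))$.

Some block contains $\xi$. By (2.2), its length is at most $(1+O(\varepsilon_n))m/(nh(\xi))$, so it is short.

It follows that every short block has length $o(t/h(\xi))$ and contains a point where $h\ge(1-o(1))h(\xi)$. By unimodality, every $x$ in their convex hull satisfies

$$h(\xi)|x-\xi|\le(1+o(1))|H(x)-p|+o(t).$$

The hull contains $\xi$, so $\tilde\xi_n$ lies between $\xi$ and $\hat\xi_{pn}$. Hence (2.5) gives $|L_n(\tilde\xi_n)|\le|Z|+o(1)$, and (2.1) applies. □

*Proof of Theorem 3.1: the lower bound for $\mathcal R_n(r)$.* Passing to subsequences, we may assume that $\alpha_n\to\alpha\in[0,\infty]$. First let $0<\alpha<\infty$. Then

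$$Ab^2\asymp\ell,\qquad K=o(n),\qquad Kt\to\infty,\qquad Kt=o(\sqrt n).\tag{3.2}$$

Fix $\varepsilon\in(0,1/2)$. It suffices to show, along a further subsequence of any given one, that $-b^{-2}\log\mathcal R_n(r)\le I_n(r)+C\varepsilon$, where $C$ depends only on $r$ and $p$.

*Step 1: parameters.* Since $J_n$ is nondecreasing, a bounded sequence $u_n$ attains $I_n(r)$ to within $\varepsilon$. We may assume that $u_n\to u_*$ and $B_n\to B_*\in[0,\infty]$. Then $B_n/A_n$ has a finite limit $\beta$.

If $B_*<\infty$, take $u=u_*$ and let $\gamma$ attain $j(u,\beta)$. In this case $\ell=O(b^2)$.

If $B_*=\infty$, then $A_n\to\infty$ and $\beta>0$. Since $J_n(u_n)$ is bounded, $j(u_*,\beta)=0$. Take $u=(1-\varepsilon)u_*$ and $\gamma=0$, so that $D(u)<\beta$.

In both cases put $\rho=\omega_u^{1/(1+\gamma)}$. For a small fixed $\eta>0$, let

$$w=\frac1{MK},\qquad d=\frac{(1+\eta)r}{1+u},\qquad N=\Big\lfloor\frac{\eta t}{2w}\Big\rfloor.$$

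Then $N\to\infty$. Since $Kt\ge c\sqrt n/\ell$, we also have $\log N\ge Bb^2-o(\ell)$. Choose $N$ disjoint windows $(x-w,x+w)$ inside $[dt,(d+\eta)t]$, and let $\mathcal X$ be the set of their centres.

*Step 2: hypotheses.* Define

$$\tilde f(y)=\max\{Kg(y/w),\ e^{-n}g(y/l_\pm)\}\quad\text{for }\pm y\ge0.$$

Choose $l_\pm$ so that the masses to the left and right of $0$ are $p$ and $q$. This is possible because the first triangle has mass $1/(2M)<\min(p,q)$ on each side. For large $n$, we have $\tilde f\in\mathscr F^*(0,1,K)$.

For $x\in\mathcal X\cup(-\mathcal X)$, take $f^x$ from Lemma 2.2. The i.i.d. law with density

$$\frac{f^x(y)+(u/K)\tilde f(y-x)}{1+u/K}\tag{3.3}$$

belongs to $\mathscr P_n^*$. Its quantile is $x$, and $h(x)=(1+u)/(1+u/K)$. For large $n$, the inequality $xT\le0$ therefore implies $|L_n(T)|\ge r$.

Put $n'=(1+\eta)n$, and consider a Poisson process whose intensity is $n'$ times the numerator of (3.3). Except with probability $e^{-cn}$, it has at least $n$ points. Choosing $n$ of them at random, in random order, gives a sample from (3.3).

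Up to an $L^1$ error $O(ne^{-n})$, this intensity is the sum of

$$n'\{f^x(y)+ug((y-x)/w)\}\tag{3.4}$$

and a function that vanishes on $[-3,3]$ and does not depend on $x$. Let $P_x$ be the Poisson law with intensity (3.4). At an additive cost $O(e^{-cn})$, it is thus enough to bound $\max_xP_x(xT\le0)$ from below for randomized estimators $T$.

*Step 3: change of measure.* For $x\in-\mathcal X$ and $x'\in\mathcal X$, define a Poisson law $Q_{x,x'}$. Its intensity is $n'\rho((y-x)/w)$ on the window at $x$, $n'\rho((y-x')/w)$ on the window at $x'$, and $n'f^0$ elsewhere.

Under the average of these laws, one of $\{T\ge0\}$ and $\{T\le0\}$ has probability at least $1/2$. We treat the first case; the other follows by exchanging the two sets of windows. There is then $x\in-\mathcal X$ such that

$$Q(T\ge0)\ge\tfrac12,\qquad Q:=\frac1N\sum_{x'\in\mathcal X}Q_{x,x'}.$$

All windows lie in $[-\delta,\delta]$, where $f^x=f^0=1$. Independence on disjoint sets gives

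$$\frac{dQ}{dP_x}=V_0V_1\cdot\frac1N\sum_{z\in\mathcal X}\Lambda_z.$$

Here $V_0$ is the likelihood ratio outside $[-\delta,\delta]$, $V_1$ is that on the window at $x$, and $\Lambda_z$ is the likelihood ratio of the profile $\rho$ to the profile $1$ on the window at $z$.

Under $Q_{x,x'}$, the following hold.

- $\log V_0$ has mean $n'\mathcal K(f^0,f^x)\le(1+o(1))(1+\eta)(1+\varepsilon)(d+\eta)^2b^2/(2v)$ and variance $O(b^2)$.
- $\log V_1$ has mean $(1+\eta)Ab^2\mathcal K(\rho,\omega_u)$ and variance $O(\ell)$.
- $\log\Lambda_{x'}$ has mean $(1+\eta)Ab^2\mathcal K(\rho,1)$ and variance $O(\ell)$.
- Every other $\Lambda_z$ has mean $1$.

If $B_*<\infty$, all three standard deviations are $o(b^2)$, and we use (3.1). If $B_*=\infty$, then $V_1=1$, and $\Lambda_{x'}/N\to0$ in probability provided that $(1+\eta)D(u)<\beta$. In either case, for small $\eta$ and large $n$, the inequalities of Chebyshev and Markov give

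$$Q\Big(\log\frac{dQ}{dP_x}\le(I_n(r)+C\varepsilon)b^2\Big)\ge\frac34.$$

Hence $P_x(T\ge0)\ge\frac14\exp\{-(I_n(r)+C\varepsilon)b^2\}$, as required.

*Step 4: the other values of $\alpha$.* With $u=0$, the same argument works for every $K\ge1$, using only the two densities $f^{\pm dt}$ and the factor $V_0$. It gives

$$-b^{-2}\log\mathcal R_n(r)\le r^2/(2v)+o(1),$$

which settles $\alpha=\infty$. If $\alpha=0$, decrease $K$ until $\alpha_n$ equals an arbitrarily small positive constant. This can only decrease $\mathcal R_n(r)$, so the case already proved and Lemma 3.1(3) apply. □

*Proof of Theorem 3.1: the upper bound for $\mathcal R_n(r)$.* Again let $\alpha_n\to\alpha$. By Lemma 3.1(3), the case $\alpha=0$ is trivial, and the case $\alpha=\infty$ follows from Theorem 3.2. Assume that $0<\alpha<\infty$, so that (3.2) holds.

Fix $\varepsilon\in(0,1/6)$ and put

$$R=I_n((1-6\varepsilon)r)-2\varepsilon.$$

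Since $I_n(cr)\ge c^2I_n(r)$ for $0<c\le1$, it suffices to prove $\mathcal R_n(r)=O(e^{-Rb^2})$. We may assume that $R>0$. Two constants, $U$ and then $\eta\in(0,\varepsilon)$, will be chosen below.

*Step 1: typical samples.* Fix $P\in\mathscr P_n^*$. For real $\lambda$, let

$$\chi_\lambda(y)=\frac{\exp\{\lambda t(1_{\{y\le\xi\}}-p)\}}{pe^{\lambda tq}+qe^{-\lambda tp}}.$$

Then $\int\chi_\lambda f_i=1$. For bounded $\zeta$, successive conditioning shows that

$$Y(\zeta)=\prod_{i=1}^n\chi_\lambda(X_i)\cdot\exp\Big\{\sum_{i=1}^n\zeta(X_i)-n\int(e^\zeta-1)\chi_\lambda h\Big\}$$

has mean at most $1$.

Given $u\ge0$, fix a maximizer $\gamma$ in $J_n(u)$ and put $\theta=\gamma/(1+\gamma)$. Given $s>0$, put

$$w=\frac1{MKs},\qquad\psi_x(y)=\log\omega_u\Big(\frac{y-x}w\Big),\qquad S_x=\sum_{i=1}^n\psi_x(X_i).$$

Let $x_0$ be a point of $\eta w\mathbb Z$ nearest to $\xi$. Call $x\in\eta w\mathbb Z$ *admissible* if $2w\le|x-x_0|\le5rt/s$. By (3.2), there are at most $\sqrt n=e^{Bb^2}$ admissible points for large $n$. Define

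$$W_x=Y(-\theta\psi_{x_0})^{1-\gamma}\;Y\big(-\theta\psi_{x_0}+(1-\theta)\psi_x\big)^\gamma.$$

Hölder's inequality gives $E\max_xW_x\le e^{\gamma Bb^2}$. The functions $\psi_{x_0}$ and $\psi_x$ are positive on disjoint sets, and $\gamma(1-\theta)=\theta$. Hence, for bounded $\lambda$,

$$\begin{aligned}\log W_x={}&b^2\Big(\lambda Z-\frac{v\lambda^2}2+o(1)\Big)+\theta(S_x-S_{x_0})\\&+n\int(1-e^{-\theta\psi_{x_0}})\chi_\lambda h-\gamma n\int(e^{(1-\theta)\psi_x}-1)\chi_\lambda h.\end{aligned}\tag{3.5}$$

Let $G_P$ be the set of samples satisfying the following conditions.

(a) $Z^2/(2v)\le R+\varepsilon$. In particular, $|Z|\le r$.

(b) The event of Lemma 2.1 holds, with exponent $r^2/(2v)$.

(c) $\log W_x\le(R+\gamma B)b^2+\log\log n$ for all $\lambda\in\varepsilon\mathbb Z$ with $|\lambda|\le r/v+1$, all $u\in\varepsilon\mathbb Z\cap[0,U]$, all $s\in(1+\eta)^{\mathbb Z}\cap[a,2Ka]$, and all admissible $x$.

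There are $O(\log n)$ triples $(\lambda,u,s)$. Thus (2.1), Lemma 2.1 and Markov's inequality give $P(G_P^c)=O(e^{-Rb^2})$.

We claim that if one sample belongs to both $G_{P_1}$ and $G_{P_2}$, then

$$|\xi_2-\xi_1|\le(1-\varepsilon)rt\Big(\frac1{\kappa_1}+\frac1{\kappa_2}\Big),\qquad\kappa_j:=h_j(\xi_j).\tag{3.6}$$

Here the index $j$ refers to $P_j$. Suppose that (3.6) fails, with $\Delta=\xi_2-\xi_1>0$.

*Step 2: the peaks have bounded relative height.* By (a), $F_n(\xi_2)-F_n(\xi_1)\le2rt$. Lemma 2.1 gives $\Delta=o(1/a_j)$ and $H_j([\xi_1,\xi_2])=O(t)$. Put

$$s_0=\max\{h_1(\xi_2),h_2(\xi_1)\}.$$

By (2.2), $a_j\le(1+o(1))s_0$.

Suppose that $\kappa_1\ge\kappa_2$; the other case is its reflection. On the interval $I=[\xi_1-1/(2MKa_1),\xi_1]$, the slope bound gives $h_1\ge\kappa_1/2$, while unimodality gives $h_2\le s_0$. Moreover, $|I|\le1/(2\kappa_1)\le1/(2a_j)$, so (2.3) applies to $I$ under both laws. It yields $H_1(I)\le3H_2(I)+C\ell/n$, and hence

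$$\kappa_1\le6s_0+4Ca_1/\alpha_n.$$

We can therefore choose $U$, independently of $\varepsilon$ and $\eta$, so that $\kappa_1,\kappa_2\le Us_0$. Since (3.6) fails, $s_0\Delta\ge rt/U$.

*Step 3: a common background level.* Divide $[\xi_1,\xi_2]$ into thirds, and write the $F_n$-mass of the middle third as $s_*\Delta/3$. By (2.3), the measures $F_n,H_1,H_2$ agree on each third to within $o(t)$. One of $H_1,H_2$ gives the middle third mass at least $s_0\Delta/3$. Thus $s_*\ge(1-o(1))s_0$, and both $h_1$ and $h_2$ have average $(1+o(1))s_*$ there.

Choose $s\in(1+\eta)^{\mathbb Z}$ with $(1+\eta)s_*\le s<(1+\eta)^2s_*$. For large $n$, we have $a_j\le s\le2Ka_j$ and $\kappa_j\le Us$. By monotonicity,

$$h_1(\xi_1+\Delta/3)\ge(1-3\eta)s,\qquad h_1\le s\ \text{ on }[\xi_2-\Delta/3,\infty).\tag{3.7}$$

The reflected statements hold for $h_2$.

Put $\bar z=(|Z_1|+|Z_2|)/2$. Using $H_1$ on the first third and $H_2$ on the last, we obtain

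$$2t\bar z\ge F_n(\xi_2)-F_n(\xi_1)\ge(1-3\eta)s\Delta.$$

In particular, $s\Delta\le4rt$. Let $u_j=(\kappa_j/s-1)_+$ and $\bar u=(u_1+u_2)/2$. The failure of (3.6) and convexity give

$$\bar z\ge\frac{(1-3\eta)(1-\varepsilon)r}{1+\bar u}.\tag{3.8}$$

*Step 4: the shape of the peaks.* Let $w=1/(MKs)$, and let $x_j$ be the grid point assigned to $\xi_j$ in Step 1. By (3.2), $\Delta/w\to\infty$. Thus $x_2$ is admissible for $P_1$, and $x_1$ is admissible for $P_2$.

Every $f\in\mathscr F^*(\xi_1,a_1,K)$ satisfies, for $|z|\le2$,

$$f(\xi_1+wz)\ge g(z)f(\xi_1)+(1-g(z))f(\xi_1+\Delta/3)-2\eta f(\xi_1).\tag{3.9}$$

Indeed, if $f(\xi_1)\le\eta Ks$, the slope bound makes the left side at least $(1-2\eta)f(\xi_1)$. Otherwise the left side is at least $g(z)f(\xi_1)$, because $f(\xi_1)\le Ks$. In this second case, unimodality also gives

$$f(\xi_1+\Delta/3)\le3/\Delta\le\eta^2Ks\le\eta f(\xi_1)$$

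for large $n$. This proves (3.9).

Average (3.9), use (3.7) and $|x_1-\xi_1|\le\eta w$, and argue in the same way for $P_2$. We get

$$h_j(x_j+wz)\ge s\{\omega_{u_j}(z)-C\eta\},\qquad|z|\le1.\tag{3.10}$$

Here and in the next step, $C$ depends only on $U$.

*Step 5: a contradiction.* Let $u$ be the largest multiple of $\varepsilon$ not exceeding $\bar u$. For $P_j$, choose $\lambda\in\varepsilon\mathbb Z$ within $\varepsilon$ of $Z_j/v$, and apply (c) with $x=x_{3-j}$.

We have $nsw=Ab^2$, $\chi_\lambda=1+O(t)$ and $\log\log n=o(Ab^2)$. Thus (3.5), (3.7) and (3.10) give

$$\frac{Z_j^2}{2v}+\frac{\theta(S_{x_{3-j}}-S_{x_j})}{b^2}+A\int_{-1}^1\Big\{(1-\omega_u^{-\theta})\omega_{u_j}-\gamma(\omega_u^{1-\theta}-1)\Big\}\le R+\gamma B+\varepsilon+C\eta A.$$

Average over $j=1,2$. The terms containing $S$ cancel. Since $\omega_{\bar u}\ge\omega_u$, the averaged integral is at least $\mathcal E(\gamma,u)$. Therefore

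$$\frac{\bar z^2}{2v}+J_n(u)\le R+\varepsilon+C\eta A.$$

Choose $\eta$ so that $C\eta$ is at most the constant in Lemma 3.1(2), and put $u'=(u-\varepsilon)_+$. Then

$$\frac{\bar z^2}{2v}+J_n(u')\le R+\varepsilon.$$

This follows from Lemma 3.1(2) if $J_n(u')>0$, and directly from (a) otherwise.

Since $\bar u\le u'+2\varepsilon$, inequality (3.8) gives $\bar z\ge(1-6\varepsilon)r/(1+u')$. Hence $I_n((1-6\varepsilon)r)\le R+\varepsilon$, contrary to the definition of $R$. This proves (3.6).

*Step 6: the estimator.* Let $T_P=\xi-(1-\varepsilon)rt/h(\xi)$ on $G_P$, and $T_P=-\infty$ elsewhere. Let $T$ be the essential supremum of $\{T_P:P\in\mathscr P_n^*\}$ with respect to Lebesgue measure on $\mathbb R^n$. It is the supremum of a countable subfamily, and is therefore measurable. Replace its infinite values by $0$.

Almost everywhere on $G_P$ we have $T\ge T_P$, while (3.6) gives $T\le\xi+(1-\varepsilon)rt/h(\xi)$. Every $P$ is absolutely continuous, so

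$$P(|L_n(T)|\ge r)\le P(G_P^c)=O(e^{-Rb^2}).\qquad\square$$

*Proof of Corollary 3.1.* Combine Theorems 3.1 and 3.2 with Lemma 3.1(3) and the bound $I_n(r)\le r^2/(2v)$. □

## 4. Further discussions

The first example evaluates the minimax rate at the edge of the range in Corollary 3.1. The second returns to the normal family considered in [20].

**Example 4.1.** Let $0<c<\infty$. If $\log n=o(b_n^2)$ and $K_nb_n^2/n\to c$, then

$$I_n(r)\to\inf_{u\ge0}\Big\{\frac{r^2}{2v(1+u)^2}+\frac2{Mc}\int_0^1(\sqrt{1+uz}-1)^2\,dz\Big\}.$$

The integral is asymptotic to $u/2$ as $u\to\infty$. The limiting rate therefore grows only like $r^{2/3}$ for large $r$.

If instead $b_n^2=o(\log n)$ and $K_n\log n/n\to c$, then

$$I_n(r)\to\frac{r^2}{2v(1+u_*)^2},\qquad\text{where }D(u_*)=\frac{Mc}2.$$

Here the rate remains quadratic, with a strictly smaller constant.

**Example 4.2.** Let $p=1/2$. Let $X_i\sim N(\xi,\sigma_i^2)$ be independent, with unknown nonrandom $\sigma_i$ satisfying $\max_i\sigma_i\le K_n\min_i\sigma_i$. These laws belong to $\mathscr P_n^*$ with $M=2$, and

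$$h(\xi)=\frac1{n\sqrt{2\pi}}\sum_{i=1}^n\frac1{\sigma_i}.$$

For $K_n=1$, the sample mean has rate $\pi r^2$, which exceeds the rate $2r^2$ in (1.1). In contrast, *if $K_n\to\infty$ and $K_n(b_n^2+\log n)/n\to0$, then*

$$\lim_{n\to\infty}\frac1{b_n^2}\log\inf_T\sup_{\xi,\sigma_1,\dots,\sigma_n}P(|L_n(T)|\ge r)=-2r^2.\tag{4.1}$$

The upper bound is Theorem 3.2. For the lower bound, let $\nu_\sigma$ be the $N(0,\sigma^2)$ density. If $\sigma^2$ is exponential with mean $2$, then $E\nu_\sigma(y)=e^{-|y|}/2=:f_\infty(y)$; see [1]. Put

$$f_\tau=E[\nu_\sigma;\ 1/\tau\le\sigma\le\tau].$$

As $\tau\to\infty$, both $f_\tau$ and $|f_\tau'|$ increase to $f_\infty$ away from $0$. For $\tau\ge2$, the functions $f_\tau'^2/f_\tau$ are thus uniformly bounded on $[-1,1]$. Elsewhere, the Cauchy–Schwarz inequality gives

$$\frac{f_\tau'(y)^2}{f_\tau(y)}\le E[y^2\sigma^{-4}\nu_\sigma(y)]=f_\infty''(y)-\frac{f_\infty'(y)}y\le2f_\infty(y).$$

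By dominated convergence, for every $\varepsilon\in(0,1)$ some $f_\tau$, normalized to a density $f$, has Fisher information $\mathcal I\le(4+\varepsilon)f(0)^2$.

Draw the $\sigma_i$ independently from the corresponding mixing law, and take $\xi=\pm dt$, where $d=r/((1-\varepsilon)f(0))$. The constraint on the $\sigma_i$ holds for large $n$. We have $|(\log f)''(y)|\le C(1+y^2)$. Hence, under $f$, the log-likelihood ratio of the sample against either shift has mean $(1+o(1))d^2\mathcal Ib^2/2$ and variance $O(b^2)$. The change of measure used in Section 3 gives, for one of the two signs,

$$P(\xi T\le0)\ge\exp\{-(d^2\mathcal I/2+o(1))b^2\}.$$

By Hoeffding's inequality, the event $(n\sqrt{2\pi})^{-1}\sum_i\sigma_i^{-1}<(1-\varepsilon)f(0)$ has probability at most $e^{-cn}$. Conditioning on the $\sigma_i$ therefore yields nonrandom values for which $P(|L_n(T)|\ge r)$ obeys the same lower bound. Letting $\varepsilon\to0$ proves (4.1).

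Thus, in this range of $K_n$, no estimator improves the constant in (1.1) even for normal observations. The necessity of $K_n=o(n/(b_n^2+\log n))$ has been proved here for $\mathscr P_n^*$, and we do not claim it for the normal subfamily.
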